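\documentclass{amsart}
\usepackage{amssymb,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\Seq}{\Rightarrow}
\newcommand{\HSeq}{\mathrel{\,\sslash\,}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\cS}{\mathcal{S}}
\let\phi\varphi

\title[Separations by Tree Shape]{Exponential Separations by Tree Shape
for Analytic Hypersequent Calculi for Modal Logics K, T, and D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Burns and Zach showed that the relational hypersequent calculi for K, T,
and D are cut-free complete, so a proof never has to display more than
one branch of a model. We show that this restriction, and every other
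restriction that excludes a subtree, has an exponential cost. For each
finite tree $\tau$ with at least three nodes we construct K-valid
sequents of length $O(n)$ which have cut-free tree hypersequent proofs of
$O(n)$ lines, using only subtrees of $\tau$. Every analytic proof of them
in the calculi for K, T, or D in which no hypersequent contains $\tau$
has at least $(5/4)^n-1$ lines. The bound allows reuse of lines, cuts on
subformulas, and all structural rules that are sound in each reflexive
model. It is optimal up to a constant factor in the exponent. For
relational hypersequents the separation extends to B, K4, and S4. For K,
T, D, and B our relational examples remain hard with all cuts of smaller
modal depth than the end-sequent, and become easy with cuts of equal
depth.
\end{abstract}

\maketitle

\section{Introduction}

Many calculi for modal logic operate on several sequents at once and read
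each sequent as describing a world. In the nested sequents or tree
hypersequents of Kashima \cite{Kashima}, Br\"unnler \cite{Brunnler}, and
Poggiolesi \cite{Poggiolesi}, the sequents form a tree whose edges stand
for accessibility. In the 2-sequents of Masini \cite{Masini}, the linear
nested sequents of Lellmann \cite{Lellmann}, and the relational
hypersequents of Parisi \cite{Parisi}, they form a single branch.
Parisi's calculi share one pair of modal rules, and differ only in their
structural rules.

For the basic modal logics a single branch is enough. Burns and Zach
\cite{BZ} gave direct proofs that the relational calculi RK, RT, and RD
are cut-free complete. Pimentel \cite{Pimentel} and Pimentel, Ramanayake,
and Lellmann \cite{PRL} gave general conditions under which nested proofs
can be made linear, and Lyon and Taher \cite{LT} use linearization to
optimize proof search in G\"odel--L\"ob logic. In the other direction,
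Tanter \cite{Tanter} showed that Parisi's calculi for K4, S4, and the
symmetric logics KB and KTB fail to prove some valid hypersequents
without cut.

We ask whether the completeness theorems of \cite{BZ} can be made
efficient: does a sequent with a short cut-free tree hypersequent proof
have a short relational one, perhaps with the help of more structural
rules or of some cuts? The counter-example construction of \cite{BZ}
shows where a loss might occur. To open a new successor of a world, it
discards the part of the hypersequent beyond that world. Whatever was
learned there survives only if it can be recorded in the components that
remain. The survey \cite{Jungle} observes that translating proofs into a
poorer kind of sequent is generally the difficult direction, but we know
of no earlier superpolynomial separation between linear and tree-shaped
calculi for these logics.

We show that the loss is exponential, and that it is not peculiar to
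branches. For each tree $\tau$ with at least three nodes there are
sequents whose analytic proofs in K, T, and D can have linearly many
lines if $\tau$ and its subtrees may be used, and must have exponentially
many if no line contains $\tau$. Here a proof is \emph{analytic} if it
contains only subformulas of its end-sequent. This settles all simulation
questions between the calculi obtained by restricting shapes to a class
that is closed under subtrees and contains the two-node tree: one
simulates another just in case it permits all the shapes of the other. In
particular, every additional component of a relational hypersequent, and
every additional leaf of a tree hypersequent, gives an exponential
speed-up of analytic proofs.

Exponential lower bounds for modal Hilbert systems are due to Hrube\v{s}
\cite{Hrubes07,Hrubes09} and were extended by Je\v{r}\'abek
\cite{Jerabek}; for modal resolution see \cite{SB}. Hrube\v{s}'s formulas
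are hard even with unrestricted cut, whereas a separation needs formulas
that are easy without it. We take from his work the idea of counting
modal inferences, and of passing a bit between worlds by a disjunction of
two boxed formulas. Our sequents are modal versions of Tseitin's parity
contradictions \cite{Tseitin}. The counting follows the bottleneck and
restriction methods for resolution \cite{Haken,BP}, including the device
of replacing a bit by a sum of bits (see \cite{BenSasson}). The new
ingredient is a way of repairing a counter-example, without changing any
formula on display, whenever the hypersequent omits a given tree.

Section~\ref{sec:calc} introduces the calculi. Section~\ref{sec:short}
defines the sequents and gives their short proofs, and
Section~\ref{sec:lower} proves the lower bound for K, T, and D. In
Section~\ref{sec:more} we adapt the method, for trees of height one, to
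symmetric and transitive logics and to non-analytic cuts. This gives an
exponential separation for each of the calculi RK, RT, RD, RB, R4, and
RS4 of \cite{BZ}.

\section{Relational and Tree Hypersequent Calculi}\label{sec:calc}

Formulas are built from variables by $\lnot$, $\land$, and $\Box$. The
\emph{modal depth} of a formula is the greatest nesting of boxes in it.
In measuring length, a variable counts as one symbol. A sequent
$\Gamma\Seq\Delta$ is a pair of finite sets of formulas. As in \cite{BZ},
B is the logic KB.

\begin{definition}
All trees are finite, rooted, and unordered. A tree $\tau$ is a
\emph{subtree} of $\sigma$, written $\tau\sqsubseteq\sigma$, if some
injection of $\tau$ into $\sigma$ preserves the relation of parent to
child. It need not preserve the root.

A \emph{tree hypersequent}, or just hypersequent, is a tree with a
sequent at each node. The tree is its \emph{shape}. A hypersequent
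\emph{omits} $\tau$ if $\tau$ is not a subtree of its shape. It is
\emph{relational} if no node has two children.
\end{definition}

Table~\ref{tab:rules} gives the cut-free calculus NK, a version of the
usual nested sequent calculus for K. The notation $H\{S\}$ displays one
node, and $H\{S\HSeq S'\}$ a node and one of its children. Since the
sides of a sequent are sets, a principal formula may also occur in the
premises.

\begin{table}[ht]
\caption{Rules of NK}\label{tab:rules}
\centering
\renewcommand{\arraystretch}{2.5}
\begin{tabular}{c@{\qquad}c}
\hline\hline
\multicolumn{2}{c}{Axioms: the one-node hypersequents $\phi\Seq\phi$}\\
$\dfrac{H\{\Gamma\Seq\Delta\}}{H\{\phi,\Gamma\Seq\Delta\}}$ WL &
$\dfrac{H\{\Gamma\Seq\Delta\}}{H\{\Gamma\Seq\Delta,\phi\}}$ WR\\
EWL: add a new, empty root & EWR: add a new, empty leaf\\
$\dfrac{H\{\Gamma\Seq\Delta,\phi\}}{H\{\lnot\phi,\Gamma\Seq\Delta\}}$
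$\lnot$L &
$\dfrac{H\{\phi,\Gamma\Seq\Delta\}}{H\{\Gamma\Seq\Delta,\lnot\phi\}}$
$\lnot$R\\
$\dfrac{H\{\phi_i,\Gamma\Seq\Delta\}}
{H\{\phi_1\land\phi_2,\Gamma\Seq\Delta\}}$ $\land$L &
$\dfrac{H\{\Gamma\Seq\Delta,\phi\}\quad H\{\Gamma\Seq\Delta,\psi\}}
{H\{\Gamma\Seq\Delta,\phi\land\psi\}}$ $\land$R\\
$\dfrac{H\{\Gamma\Seq\Delta\HSeq\phi,\Lambda\Seq\Theta\}}
{H\{\Box\phi,\Gamma\Seq\Delta\HSeq\Lambda\Seq\Theta\}}$ $\Box$L &
$\dfrac{H\{\Gamma\Seq\Delta\HSeq\ \Seq\phi\}}
{H\{\Gamma\Seq\Delta,\Box\phi\}}$ $\Box$R\\
\multicolumn{2}{c}{In $\Box$R the displayed child is a leaf, and the rule
removes it.}\\
\hline\hline
\end{tabular}
\end{table}

The calculus NT adds the rule EC, which contracts an edge whose two nodes
carry the same sequent. The calculus ND adds instead the rule Drop, which
removes an empty leaf other than the root. The rule Cut, which is present
only when we say so, infers $H\{\Gamma,\Lambda\Seq\Delta,\Theta\}$ from
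$H\{\Gamma\Seq\Delta,\phi\}$ and $H\{\phi,\Lambda\Seq\Theta\}$.

For X one of K, T, D and a class $\cS$ of trees, $\mathrm{NX}[\cS]$ is NX
restricted to hypersequents with shape in $\cS$. Restricting to
relational hypersequents gives exactly the cut-free calculi RK, RT, and
RD of \cite{BZ}. The calculus RB is RK with the rule Sym, which reverses
a relational hypersequent. R4 is RK with EW, which inserts an empty
component anywhere, and RS4 is RK with EC and EW.

A \emph{proof} is a sequence of hypersequents, its \emph{lines}, each of
which is an axiom or follows from earlier lines. We assume that every
line but the last is used. A line may be used many times; if none is used
twice, the proof is \emph{tree-like}. A proof of a sequent is
\emph{analytic} if all its formulas are subformulas of that sequent. Thus
a proof in any of the calculi above is analytic if its cuts are on such
subformulas.

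The familiar translation of Gentzen proofs \cite{Lellmann,Parisi} gives
an upper bound against which to measure our results.

\begin{prop}\label{prop:upper}
Let X be K, T, or D. An X-valid sequent with $N$ subformulas has a
cut-free RX-proof with $O(N4^N)$ lines, each with at most two components.
\end{prop}

\begin{proof}
The cut-free propositional sequent calculus becomes complete for K on
adding the first of the following rules, for T on adding the first two,
and for D on adding the first and third (see \cite{Gore}):
\[
\frac{\Gamma\Seq\phi}{\Box\Gamma\Seq\Box\phi}\qquad
\frac{\phi,\Gamma\Seq\Delta}{\Box\phi,\Gamma\Seq\Delta}\qquad
\frac{\Gamma\Seq}{\Box\Gamma\Seq}
\]
A proof without repeated lines has at most $4^N$ lines. Each modal
inference can be replaced by $O(N)$ relational ones: EWL and applications
of $\Box$L, followed respectively by $\Box$R, by weakenings and EC, or by
Drop.
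\end{proof}

To cover all the structural rules at once, we prove our lower bounds for
much stronger systems. They are defined by models in which a false boxed
formula need not have a witness.

\begin{definition}
A \emph{premodel} consists of a set of worlds, a relation $R$ on it, and
a truth value for each formula at each world, such that $\lnot$ and
$\land$ obey their truth tables, and $\phi$ is true at $x'$ whenever
$\Box\phi$ is true at $x$ and $xRx'$. It is a \emph{T-premodel} if $R$ is
reflexive, and a \emph{TB-premodel} if $R$ is reflexive and symmetric. It
is an \emph{S4-premodel} if $R$ is reflexive and transitive and true
boxed formulas remain true along $R$.

A \emph{counter-example} to a hypersequent in a premodel is a map $f$
from its nodes to worlds such that $f(s)Rf(s')$ whenever $s'$ is a child
of $s$, the antecedent formulas of each node $s$ are true at $f(s)$, and
its succedent formulas are false there.
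\end{definition}

\begin{definition}
Let Y be T, TB, or S4. An inference with finitely many premises, possibly
none, is \emph{Y-local} if in every Y-premodel in which its conclusion
has a counter-example, some premise has one. A \emph{Y-derivation} is a
proof that uses $\Box$R and arbitrary Y-local inferences.
\end{definition}

Every T-derivation is both a TB-derivation and an S4-derivation.

\begin{prop}\label{prop:local}
Proofs in NK, NT, and ND, with or without Cut, are T-derivations. Proofs
in RB are TB-derivations, and proofs in R4 and RS4 are S4-derivations,
again with or without Cut.
\end{prop}

\begin{proof}
Axioms have no counter-examples. Let $f$ be a counter-example to the
conclusion of an inference other than $\Box$R. For WL, WR, Cut, the
propositional rules, and $\Box$L, the map $f$ is itself a counter-example
to a premise. For EWL and EWR, restrict $f$. For EC and Drop, repeat a
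world and use reflexivity. For Sym use symmetry, and for EW restrict $f$
and use transitivity.
\end{proof}

The same holds for any further structural rule that is sound model by
model. More precisely, replace each formula $\phi$ that is a member of a
sequent in an inference by its own variable $p_\phi$. Suppose that every
reflexive Kripke model with a counter-example to the resulting conclusion
has one to a premise. Then the original inference is T-local, since in a
premodel we can give $p_\phi$ the values of $\phi$. The same argument
applies to TB and S4. The modal rules $\Box$L4 and Tran considered in
\cite[\S5]{BZ} are also S4-local.

\section{Sequents with Short Cut-free Proofs}\label{sec:short}

Fix a tree $\tau$ with root $r$ and at least two nodes, and an integer
$d\ge1$. Constants in $O(\cdot)$ may depend on $\tau$ and $d$. The case
$d>1$ will be needed only in Section~\ref{sec:more}. We identify truth
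values with the elements of $\F$, and name each edge of $\tau$ by its
lower node. So $E=\tau\setminus\{r\}$ is the set of edges, and the set
$E_u$ of edges at $u$ consists of the children of $u$ and, if $u\ne r$,
of $u$ itself. Put $c_r=1$ and $c_u=0$ for $u\ne r$.

Our sequents deny that one can put $n$ bits on each edge so that the bits
at each node $u$ sum to $c_u$. Each node keeps a running total of its own
bits, and these totals can be compared when all the nodes are on display
together.

\begin{definition}\label{def:seq}
Let $n\ge1$. Take variables $t_u$ for $u\in\tau$, variables
$y_0,\dots,y_n$, and variables $a_{v,i}$, $b_{v,i}$ for $v\in E$ and
$1\le i\le n$. Let $\phi\oplus\psi$ abbreviate
$\lnot(\phi\land\psi)\land\lnot(\lnot\phi\land\lnot\psi)$, and let
$D_i=y_{i-1}\oplus y_i$. Let $P_{u,i}$ be the $\oplus$-sum, in a fixed
bracketing, of the formulas $\Box^d a_{v,i}$ for the children $v$ of $u$
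and, if $u\ne r$, of $a_{u,i}$.

The \emph{violations} for $u$ and $i$ are
\begin{align}
& P_{u,i}\land(t_u\land\lnot D_i)\quad\text{and}\quad
  \lnot P_{u,i}\land(t_u\land D_i),\tag{V1}\\
& a_{u,i}\land b_{u,i}\quad\text{if $u\ne r$},\tag{V2}\\
& \lnot\Box^d a_{v,i}\land\lnot\Box^d b_{v,i}
  \quad\text{for each child $v$ of $u$}.\tag{V3}
\end{align}
Let $C_{u,i}$ be the conjunction of $t_u$, $\lnot(y_i\land\lnot y_i)$,
and the negations of these violations. Let $F_{u,n+1}$ be $y_n$ if $u=r$
and $\lnot y_n$ otherwise, and let $F_{u,i}=C_{u,i}\land F_{u,i+1}$ for
$1\le i\le n$. Finally, by recursion from the leaves, put
\[
A_u=\lnot y_0\land F_{u,1}\land
\bigwedge_{v\text{ a child of }u}\lnot\Box^d\lnot A_v .
\]
The sequent $S^d_{\tau,n}$ is $A_r\Seq{}$. Its length is $O(n)$.
\end{definition}

Let $\tau^d$ be the tree obtained by subdividing each edge of $\tau$ into
$d$ edges. The hypersequents described below have shape $\tau^d$, and are
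empty at the subdividing nodes. For $\beta\in\F^\tau$, to \emph{place
$y_i$ by $\beta$} is to put $y_i$ in the antecedent of each $u$ with
$\beta_u=1$, and in the succedent of each $u$ with $\beta_u=0$. The
\emph{parity} of $\beta$ is $\sum_u\beta_u$.

\begin{prop}\label{prop:column}
Let $\beta$ and $\gamma$ have different parities. The hypersequent with
$C_{u,i}$ in the antecedent of each $u\in\tau$, and with $y_{i-1}$ placed
by $\beta$ and $y_i$ by $\gamma$, has a tree-like NK-proof with $O(1)$
lines, all of whose shapes are subtrees of $\tau^d$.
\end{prop}

\begin{proof}
Apply the propositional rules and $\Box$L backwards, keeping principal
formulas, as long as some application adds a formula to each of its
premises. Only $O(1)$ subformulas are involved, so this produces $O(1)$
lines. We claim that every topmost line has a node with the same formula
on both sides. Such a line follows from an axiom by EWL, EWR, and
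weakenings, using only subtrees of $\tau^d$.

Suppose a topmost line has no such node. At each node, make a variable or
boxed formula true iff it is in the antecedent, and extend by the truth
tables. By induction, all antecedent formulas of that node are true and
all its succedent formulas are false. In particular, the violations for
$u$ and $i$ are false at $u$, and $t_u$ is true there.

Let $v$ be a child of $u$ in $\tau$. If $\Box^d a_{v,i}$ is true at $u$,
closure under $\Box$L makes $a_{v,i}$ true at $v$. If it is false, then
$\Box^d b_{v,i}$ is true at $u$ by (V3), so $b_{v,i}$ is true at $v$, and
$a_{v,i}$ is false at $v$ by (V2). Each edge therefore contributes the
same bit at its two nodes, and the values of the formulas $P_{u,i}$ at
their nodes $u$ sum to $0$. But by (V1) the value of $P_{u,i}$ at $u$ is
$\beta_u+\gamma_u$, and these sum to $1$.
\end{proof}

\begin{thm}\label{thm:short}
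The sequent $S^d_{\tau,n}$ has a cut-free NK-proof with $O(n)$ lines,
each containing $O(1)$ formulas. It also has a tree-like cut-free
NK-proof with $O(n^{|\tau|+1})$ lines. In both proofs all shapes are
subtrees of $\tau^d$.
\end{thm}

\begin{proof}
For $0\le i\le n$, let $G_i^\beta$ have $F_{u,i+1}$ in the antecedent of
each $u$, and $y_i$ placed by $\beta$. Applying $\land$L, $\lnot$L,
$\Box$R, $\lnot$R, and weakening backwards reduces $S^d_{\tau,n}$ in
$O(1)$ steps to $G_0^{\mathbf 0}$, where $\mathbf 0$ is the zero vector.

We prove $G_i^\beta$ for all even $\beta$, by downward induction on $i$.
An even $\beta$ differs from $c$ at some $u$. At that node, $G_n^\beta$
has either $y_n$ on both sides, or both $y_n$ and $\lnot y_n$ on the
left. So it has a proof of $O(1)$ lines. To prove $G_{i-1}^\beta$, split
each $F_{u,i}$ into $C_{u,i}$ and $F_{u,i+1}$. Then use the conjunct
$\lnot(y_i\land\lnot y_i)$ at each $u$ to branch, by $\lnot$L, $\land$R,
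and $\lnot$R, over all placements $\gamma$ of $y_i$. For even $\gamma$
the resulting line is a weakening of $G_i^\gamma$. For odd $\gamma$ it is
a weakening of the hypersequent of Proposition~\ref{prop:column}. Each
$G_i^\gamma$ is proved only once, so each value of $i$ costs $O(1)$
lines.

For the tree-like proof, unpack all the $F_{u,i}$ in $G_0^{\mathbf 0}$.
This gives a line containing all the $C_{u,i}$, with $y_0$ and $y_n$
placed by vectors of different parities. Whenever $y_i$ and $y_j$ are so
placed and $j>i+1$, branch over the placements of $y_m$ for
$m=\lfloor(i+j)/2\rfloor$. Each placement differs in parity from that of
$y_i$ or from that of $y_j$, and we continue with the corresponding half
of the interval. When $j=i+1$, use $O(n)$ weakenings and
Proposition~\ref{prop:column}. The recursion has depth at most
$\lceil\log_2n\rceil$ and branches $2^{|\tau|}$ ways, so it has
$O(n^{|\tau|})$ nodes.
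\end{proof}

In particular, $S^d_{\tau,n}$ is K-valid.

\section{The Lower Bound for K, T, and D}\label{sec:lower}

We construct a random premodel in which the end-sequent has a
counter-example. The first line of a derivation that has a
counter-example must be the conclusion of a $\Box$R inference. We show
that any one such inference plays this role with exponentially small
probability, provided its premise omits $\tau$. We begin with the
counting argument, which works for all $d$.

\begin{definition}
A \emph{restriction} is a sequence $\rho=(\rho_1,\dots,\rho_n)$ with
$\rho_i\in\F^E\cup\{*\}$. The index $i$ is \emph{free} if $\rho_i=*$, and
\emph{fixed} otherwise.

An \emph{$i$-formula} is a subformula of some $\lnot P_{u,i}$,
$\lnot\Box^d a_{v,i}$, or $\lnot\Box^d b_{v,i}$. For an $i$-formula
$\phi$ and $z\in\F^E$, let $\phi[z]$ be the value obtained by erasing all
boxes and giving each $a_{v,i}$ the value $z(v)$ and each $b_{v,i}$ the
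value $1+z(v)$. A hypersequent \emph{mentions} $i$ if some $i$-formula is
a member of one of its antecedents or succedents.
\end{definition}

Occurring inside a larger formula does not count as being mentioned. We
need two facts about Definition~\ref{def:seq}.

\begin{prop}\label{prop:syntax}
\leavevmode
\begin{enumerate}
\item Each subformula of $A_r$ is an $i$-formula for some $i$, or is a
Boolean combination of violations, variables $t_u$ and $y_i$, and
formulas $\Box^m\lnot A_v$ with $1\le m\le d$.
\item If $\phi$ is an $i$-formula, then $\phi[z]$ takes each truth value
for at least a quarter of all $z\in\F^E$.
\end{enumerate}
\end{prop}

\begin{proof}
For (1), note that each immediate subformula of a violation is an
$i$-formula or is built from the variables $t_u$ and $y_i$. For (2), the
summands of $P_{u,i}$ belong to distinct edges. So, up to negation,
$\phi[z]$ is a non-constant affine function of $z$, or the conjunction of
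two such functions on disjoint sets of coordinates.
\end{proof}

\begin{prop}\label{prop:count}
Let $\pi$ be a Y-derivation of $S^d_{\tau,n}$. Suppose that for each
restriction $\rho$ with a free index there is a Y-premodel $\M_\rho$ in
which the following hold.
\begin{enumerate}
\item[(a)] $A_r$ is true at some world.
\item[(b)] If $i$ is fixed, every $i$-formula $\phi$ has the value
$\phi[\rho_i]$ at all worlds.
\item[(c)] If the conclusion of a $\Box$R inference of $\pi$ has a
counter-example, and there is a free index which it does not mention,
then the premise has a counter-example.
\end{enumerate}
Then $\pi$ contains at least $(5/4)^n-1$ applications of $\Box$R.
\end{prop}

\begin{proof}
Choose the $\rho_i$ independently. With probability $1/5$ let $\rho_i=*$,
and otherwise choose it uniformly from $\F^E$. Say that $\rho$
\emph{fits} a hypersequent $H$ if for each $i$ the following hold:
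\begin{itemize}
\item if $H$ does not mention $i$, then $i$ is fixed;
\item if $i$ is fixed, then $\phi[\rho_i]=1$ for all $i$-formulas $\phi$
in antecedents of $H$, and $\phi[\rho_i]=0$ for all those in succedents.
\end{itemize}
The condition for $i$ depends only on $\rho_i$. If $H$ does not mention
$i$, it has probability $4/5$. If $H$ does, then by
Proposition~\ref{prop:syntax}(2) it has probability at most
$\frac15+\frac45\cdot\frac34=\frac45$. So $\rho$ fits any given $H$ with
probability at most $(4/5)^n$.

With probability $1-(4/5)^n$ there is a free index. In that case, by (a),
there is a first line $H$ of $\pi$ with a counter-example in $\M_\rho$.
It cannot come from a local inference, so it comes by $\Box$R from a
premise without a counter-example. By (c), $H$ mentions every free index,
and then by (b), $\rho$ fits $H$. If $\pi$ has $m$ applications of
$\Box$R, it follows that $1-(4/5)^n\le m(4/5)^n$.
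\end{proof}

For the rest of this section $d=1$, and $\rho$ has a free index. A
\emph{matrix for $u$} is a map $x\colon E_u\times\{1,\dots,n\}\to\F$ with
$x(v,i)=\rho_i(v)$ for all fixed $i$. Its rows are indexed by edges and
its columns by indices.

\begin{definition}\label{def:model}
The worlds of $\M_\rho$ are the pairs $(u,x)$, where $u\in\tau$ and $x$
is a matrix for $u$ whose entries sum to $c_u$. We call $u$ the
\emph{type} of the world. Let $(u,x)R(u',x')$ iff either $u'=u$, or $u'$
is a child of $u$ and the matrices $x$ and $x'$ have the same row $u'$.
Truth values at $(u,x)$ are as follows.
\begin{enumerate}
\item $t_w$ is true iff $w=u$. The value of $y_i$ is the sum of the
entries in the first $i$ columns of $x$.
\item If $i$ is fixed, $a_{v,i}$ and $\Box a_{v,i}$ have the value
$\rho_i(v)$, and $b_{v,i}$ and $\Box b_{v,i}$ have the value
$1+\rho_i(v)$.
\item If $i$ is free, their values are given by the table
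\[
\begin{array}{l|cccc}
 & a_{v,i} & b_{v,i} & \Box a_{v,i} & \Box b_{v,i}\\ \hline
u=v & x(v,i) & 1+x(v,i) & 0 & 0\\
u\text{ is the parent of }v & 1 & 1 & x(v,i) & 1+x(v,i)\\
\text{otherwise} & 1 & 1 & 1 & 1
\end{array}
\]
\item For $v\in E$, the formula $\Box\lnot A_v$ is false iff $u$ is $v$
or the parent of $v$.
\item All other variables and boxed formulas are false. Boolean
combinations are evaluated by the truth tables.
\end{enumerate}
\end{definition}

\begin{prop}\label{prop:model}
\leavevmode
\begin{enumerate}
\item $A_u$ is true at exactly the worlds of type $u$.
\item $\M_\rho$ is a T-premodel satisfying conditions (a) and (b) of
Proposition~\ref{prop:count}.
\item If $(u,x)$ and $(u,x')$ are worlds, and $x$ and $x'$ agree outside
column $j$, then the two worlds agree on every subformula of $A_r$ that
is not a $j$-formula.
\end{enumerate}
\end{prop}

\begin{proof}
(1) At a world $(u,x)$, both $P_{u,i}$ and $D_i$ have as their value the
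sum of column $i$. So the violations (V1) for $u$ are false there. By
clauses (2) and (3), so are the violations (V2) and (V3) for $u$.
Moreover $y_0$ is false, $y_n$ has the value $c_u$, and $\Box\lnot A_v$
is false for each child $v$ of $u$. Hence $A_u$ is true. At worlds of
other types $t_u$ is false, and so is $A_u$.

(2) The relation $R$ is reflexive. A world of type $v$ is accessible only
from worlds whose type is $v$ or its parent. By (1), this gives the
premodel condition for $\Box\lnot A_v$. For $\Box a_{v,i}$ with $i$
fixed, the condition is immediate. If $i$ is free, $a_{v,i}$ is false
only at worlds $(v,x')$ with $x'(v,i)=0$. A predecessor of such a world
either has type $v$, or has the type of the parent of $v$ and the same
row $v$. In both cases $\Box a_{v,i}$ is false at it. The argument for
$\Box b_{v,i}$ is the same. As some index is free, there is a world of
type $r$, which gives (a). Clause (2) gives (b).

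(3) The entries of both matrices sum to $c_u$, so their $j$th columns
have the same sum. Hence the worlds agree on all $y_i$. They agree on all
$t_w$ and $\Box\lnot A_v$, and on the $i$-formulas with $i\ne j$. The
violations (V1) are false at all worlds. The formulas
$a_{v,i}\land b_{v,i}$ and $\lnot\Box a_{v,i}\land\lnot\Box b_{v,i}$ are
false at all worlds if $i$ is fixed, and by the table their values depend
only on the type if $i$ is free. Now apply
Proposition~\ref{prop:syntax}(1).
\end{proof}

By part (3), we may rewrite a column that a hypersequent does not mention
without changing the value of any of its formulas. The next proposition
tells us how to rewrite it. This is the only place where the shape of the
hypersequent matters.

\begin{prop}\label{prop:flow}
Let $\sigma$ be a tree with $\tau\not\sqsubseteq\sigma$. Let
$h\colon\sigma\to\tau$ be such that, whenever $s'$ is a child of $s$,
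$h(s')$ is either $h(s)$ or a child of $h(s)$. Then there are maps
$\xi_s\colon E_{h(s)}\to\F$, for $s\in\sigma$, such that
\begin{enumerate}
\item the values of $\xi_s$ sum to $c_{h(s)}$, and
\item $\xi_s(v)=\xi_{s'}(v)$ whenever $s'$ is a child of $s$ and
$v=h(s')\ne h(s)$.
\end{enumerate}
\end{prop}

\begin{proof}
By recursion from the leaves of $\sigma$, call $s$ \emph{full} if for
each child $v$ of $h(s)$ there is a full child $s'$ of $s$ with
$h(s')=v$. No $s$ with $h(s)=r$ is full. Otherwise, choosing full
children from $s$ downwards would give a map $g\colon\tau\to\sigma$ that
preserves the child relation and has $h(g(u))=u$ for all $u$. Such a map
is injective, contrary to $\tau\not\sqsubseteq\sigma$.

We define $\xi_s$ from the root of $\sigma$ downwards, along with a bit
$\delta_s$ which is $1$ only if $s$ is not full. Let $\delta_s=1$ if
$h(s)=r$. Let $\delta_s=\xi_p(h(s))$ if $s$ has a parent $p$ with
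$h(p)\ne h(s)$. In the remaining cases let $\delta_s=0$. If $h(s)\ne r$,
put $\xi_s(h(s))=\delta_s$. If $\delta_s=1$, choose a child $v$ of $h(s)$
such that no child $s'$ of $s$ with $h(s')=v$ is full, and put
$\xi_s(v)=1$. Let all other values of $\xi_s$ be $0$.

The choice of $v$ ensures that the children of $s$ again have
$\delta=1$ only if they are not full. Condition (2) holds by
construction. The values of $\xi_s$ sum to $1$ if $h(s)=r$, and to
$\delta_s+\delta_s=0$ otherwise.
\end{proof}

\begin{thm}\label{thm:lower}
Every analytic T-derivation of $S^1_{\tau,n}$ whose lines all omit $\tau$
contains at least $(5/4)^n-1$ applications of $\Box$R.
\end{thm}

\begin{proof}
It remains to verify condition (c) of Proposition~\ref{prop:count}.
Consider a $\Box$R inference with conclusion $H$ and principal formula
$\Box\phi$ at the node $s_0$. Its premise $H'$ has an additional leaf
$s_1$, a child of $s_0$ carrying ${}\Seq\phi$. Let $f$ be a
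counter-example to $H$ in $\M_\rho$, let $f(s_0)=(u,x)$, and let $j$ be a
free index not mentioned by $H$. As the derivation is analytic, $\phi$ is
$\lnot A_v$, $a_{v,i}$, or $b_{v,i}$ for some $v\in E$. In the last two
cases $i\ne j$, since $H$ mentions $i$.

If $\phi$ is false at $(u,x)$, send $s_1$ to $(u,x)$. So suppose that
$\phi$ is true there. Since $\Box\phi$ is false there,
Definition~\ref{def:model} and Proposition~\ref{prop:model}(1) leave two
cases.

In the first case, $u=v$ and $\phi$ is $a_{v,i}$ or $b_{v,i}$ with $i$
free. Flip the entries $(v,i)$ and $(v,j)$ of $x$. This gives a world of
type $v$ at which $\phi$ is false, and we send $s_1$ to it.

In the second case, $u$ is the parent of $v$. Give each node of $H$ the
type and matrix that $f$ assigns to it. Give $s_1$ the type $v$, and any
matrix for $v$ with the same row $v$ as $x$. Its entries need not sum to
$c_v$. Since $H'$ omits $\tau$, Proposition~\ref{prop:flow} applies to
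the shape of $H'$ with this assignment of types. At every node $s$ of
$H'$, rewrite column $j$ of the matrix so that each row $w$ has the sum
$\xi_s(w)$. This is permitted because $j$ is free.

By Proposition~\ref{prop:flow}(1), each node now carries a world. If a
node and its child have different types, their common row still agrees
outside column $j$. It has the same sum at both nodes by
Proposition~\ref{prop:flow}(2), so it agrees in column $j$ as well. The
new assignment therefore respects $R$. No formula of $H$ is a
$j$-formula, so by Proposition~\ref{prop:model}(3) they all keep their
values. Finally, $\phi$ is false at the world given to $s_1$. For
$\phi=\lnot A_v$ this holds because that world has type $v$. For
$\phi=a_{v,i}$ or $b_{v,i}$ it holds because the entry $(v,i)$ of its
matrix is still $x(v,i)$, so that $\phi$ has there the value which
$\Box\phi$ has at $(u,x)$. Thus $H'$ has a counter-example.
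\end{proof}

\begin{example}
Let $\tau$ be a root with two children $v$ and $w$. Every relational
hypersequent omits $\tau$, so the theorem applies to all analytic proofs
in RK, RT, and RD. Let $n=3$, let all indices be free, and suppose a
component is sent to the world of type $r$ with the matrix on the left:
\[
\begin{array}{c|ccc} v&1&1&0\\ w&1&0&0\end{array}
\qquad\longmapsto\qquad
\begin{array}{c|ccc} v&1&1&1\\ w&1&0&1\end{array}
\]
This world has a successor of type $v$. It has none of type $w$, since
row $w$ is odd. Suppose that the proof, read upwards, now asks for a
successor satisfying $A_w$, and that index $3$ is not mentioned. We pass
to the matrix on the right. The column sums are the same, so no $y_i$
changes. The new world has a successor of type $w$ and none of type $v$.
A tree hypersequent could have kept a component of type $v$ and so
prevented the change. A relational one had to discard that component
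before applying $\Box$R.
\end{example}

If $\tau$ has at least three nodes, the proofs of
Proposition~\ref{prop:upper} omit $\tau$. So the shortest analytic proofs
of $S^1_{\tau,n}$ that omit $\tau$ have $2^{\Theta(n)}$ lines.

Call a class of trees a \emph{shape class} if it is closed under subtrees
and contains the two-node tree. By Proposition~\ref{prop:upper},
$\mathrm{NX}[\cS]$ proves all X-valid sequents whenever $\cS$ is a shape
class. One calculus \emph{simulates} another if every proof of a sequent
in the second can be replaced by a proof in the first with at most
polynomially more symbols.

\begin{cor}\label{cor:order}
Let X be K, T, or D, and let $\cS$ and $\cS'$ be shape classes. Then
$\mathrm{NX}[\cS']$ simulates $\mathrm{NX}[\cS]$ iff
$\cS\subseteq\cS'$. If $\cS\not\subseteq\cS'$, then even
$\mathrm{NX}[\cS']$ with cuts on subformulas of the end-sequent fails to
simulate tree-like cut-free $\mathrm{NK}[\cS]$.
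\end{cor}

\begin{proof}
Inclusion trivially gives simulation. If $\tau\in\cS\setminus\cS'$, then
all subtrees of $\tau$ are in $\cS$, and no member of $\cS'$ has $\tau$
as a subtree. Apply Theorems~\ref{thm:short} and~\ref{thm:lower}.
\end{proof}

Thus bounds on height, on branching, on the number of leaves, and on the
number of nodes each give a strict hierarchy with exponential gaps. The
same is true of bounds on the number of components within RK, RT, and RD.
The simulation order is also far from linear. For $m\ge1$, choose a tree
with exactly two branching nodes, one $m$ levels below the other. None of
these trees is a subtree of another, so the order contains a copy of the
power set of $\mathbb N$ under inclusion.

\section{Extending the Method to B, 4, and Non-analytic Cuts}
\label{sec:more}

The premodels of Definition~\ref{def:model} are in general neither
symmetric nor transitive. Moreover, Proposition~\ref{prop:model}(3)
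covers only subformulas of the end-sequent. Both limitations can be
relaxed when $\tau$ consists of a root and $k\ge2$ leaves, as we assume
throughout this section. Then $A_v$ is box-free for $v\in E$, and $A_r$
has modal depth $d$.

Call a formula \emph{permitted} if it is a subformula of $A_r$ or has
modal depth less than $d$. In the second case it may be of any length and
contain any variables. An \emph{end} of a tree is a node with exactly one
neighbour, counting both parent and children. A relational hypersequent
has one leaf and at most two ends.

\begin{definition}\label{def:hub}
Let $\rho$ be a restriction with a free index. A \emph{hub} is a matrix
for $r$ with exactly one row of odd sum. For each $v\in E$ and each
one-row matrix $z$ for $v$ with even sum, there is a \emph{leg} $(v,z)$.
It is a sequence of $d$ new worlds, of which the last is its \emph{foot}.
It is \emph{attached} to each hub whose row $v$ is $z$.

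The worlds of $\mathfrak N_\rho$ are the hubs and the worlds of the legs.
Its relation is the least reflexive and symmetric one that links each hub
to the first world of each leg attached to it, and each world of a leg to
the next.

The variables have the same values at a hub $x$ as at $(r,x)$ in
Definition~\ref{def:model}, and the same values at the foot of $(v,z)$ as
at $(v,z)$ there. At the other worlds, $a_{v,i}$ and $b_{v,i}$ have the
values $\rho_i(v)$ and $1+\rho_i(v)$ if $i$ is fixed, both are true if
$i$ is free, and all remaining variables are false.

Compound formulas are evaluated by the usual Kripke clauses, except that
at a hub $x$ the \emph{exceptional} formulas
\[
\Box^d\lnot A_v,\qquad \Box^d a_{v,i},\qquad \Box^d b_{v,i}
\]
receive the values $0$, $x(v,i)$, and $1+x(v,i)$, respectively.
\end{definition}

Each hub has exactly $k-1$ legs attached to it. Their feet are at
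distance $d$ from it, and all other feet are further away. Formulas of
modal depth less than $d$ have their ordinary Kripke values everywhere.

\begin{prop}\label{prop:hub}
\leavevmode
\begin{enumerate}
\item $\mathfrak N_\rho$ is a TB-premodel satisfying conditions (a) and
(b) of Proposition~\ref{prop:count}.
\item Let $\Box\phi$ be an exceptional formula for $v$ that is false at
the hub $x$. If row $v$ of $x$ is even, then $\phi$ is false at some
successor of $x$.
\item Hubs that agree outside column $j$ agree on every permitted formula
that is not a $j$-formula.
\end{enumerate}
\end{prop}

\begin{proof}
(1) The premodel condition needs checking only for exceptional formulas
that are true at a hub $x$. Suppose $x(v,i)=1$. If $i$ is fixed,
$a_{v,i}$ is true everywhere. If $i$ is free, it is false only at the
feet of legs $(v,z)$ with $z(v,i)=0$, and these legs are not attached to
$x$. So $a_{v,i}$ is true within distance $d$ of $x$, and
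$\Box^{d-1}a_{v,i}$ is true at every successor of $x$. The case of
$b_{v,i}$ is the same.

Hubs exist because some index is free. As in
Proposition~\ref{prop:model}(1), $A_r$ is true at each hub, and $A_v$ is
true at the foot of each leg $(v,z)$. This gives (a). If $i$ is fixed,
$a_{v,i}$ and $b_{v,i}$ have constant values. Since the relation is
reflexive, prefixing boxes preserves these values, and the exceptional
clause agrees with them. This gives (b).

(2) Write $\Box\phi=\Box^d\psi$. Row $v$ of $x$ determines a leg attached
to $x$, and $\psi$ is false at its foot. So $\phi=\Box^{d-1}\psi$ is
false at its first world.

(3) The two hubs have the same column sums, and so agree on all
variables. We first show that any two hubs with the same column sums
agree on formulas of modal depth less than $d$.

Given a leg $(v,z)$ and a hub $x$, the leg is attached to some hub with
the same column sums as $x$. Indeed, take $z$ as row $v$, choose
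$w\ne v$, and take any even rows that agree with $\rho$ for the edges
other than $v$ and $w$. Let row $w$ be determined by the required column
sums. It agrees with $\rho$, and it is odd.

Now delete the feet from the Kripke model underlying $\mathfrak N_\rho$.
This does not affect formulas of modal depth less than $d$ at hubs. In
what remains, relate two hubs if they have the same column sums, and two
leg worlds if they have the same position in their legs. Related worlds
agree on variables. Each hub has a leg, and each leg is attached to hubs
with all the column sums that occur. So this relation is a bisimulation,
which proves the claim.

It remains to consider subformulas of $A_r$ of modal depth $d$. If such a
formula is an $i$-formula with $i\ne j$, its value at a hub depends only
on column $i$. Otherwise, by Proposition~\ref{prop:syntax}(1), it is a
Boolean combination of formulas of smaller modal depth, violations for
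$r$, and formulas $\Box^d\lnot A_v$. Those of the last two kinds are
false at every hub.
\end{proof}

\begin{thm}\label{thm:star}
Let $\tau$ consist of a root and $k\ge2$ leaves. Let $\pi$ be a
derivation of $S^d_{\tau,n}$ that contains only permitted formulas.
Suppose that either
\begin{enumerate}
\item $\pi$ is a TB-derivation whose lines have fewer than $k$ ends, or
\item $d=1$, and $\pi$ is an S4-derivation whose lines have fewer than
$k$ leaves.
\end{enumerate}
Then $\pi$ contains at least $(5/4)^n-1$ applications of $\Box$R.
\end{thm}

\begin{proof}
(1) We verify condition (c) of Proposition~\ref{prop:count} for
$\mathfrak N_\rho$. Let $H$, $H'$, $s_0$, $s_1$, $\Box\phi$, $f$, and $j$
be as in the proof of Theorem~\ref{thm:lower}. If $\phi$ is false at a
successor of $f(s_0)$, send $s_1$ there. Otherwise $f(s_0)$ is a hub $x$,
and $\Box\phi$ is an exceptional formula for some $v$. By
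Proposition~\ref{prop:hub}(2), row $v$ is the odd row of $x$.

Let $U$ be the largest connected set of nodes of $H$ that contains $s_0$
and is sent to $x$ by $f$. Consider the nodes of $H'$ outside $U$ that
are adjacent to a node of $U$. They lie in different components of
$H'\setminus U$, and each such component contains an end of $H'$. So
there are at most $k-1$ of them. One is $s_1$. Each of the others is sent
by $f$ to the first world of a leg attached to $x$. Since there are $k-1$
such legs, there is one, belonging to a row $w\ne v$, whose first world
is the image of none of these nodes.

Flip the entries $(v,j)$ and $(w,j)$ of $x$. The result is a hub $x'$
whose odd row is $w$. All legs attached to $x$, other than that of row
$w$, are attached to $x'$. Send the nodes of $U$ to $x'$, and leave $f$
unchanged elsewhere. The new map respects the accessibility relation, and
by Proposition~\ref{prop:hub}(3) it is still a counter-example to $H$.
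Row $v$ of $x'$ is even, so by Proposition~\ref{prop:hub}(2) the map
extends to a counter-example to $H'$.

(2) Each leg now consists of its foot alone. Modify
Definition~\ref{def:hub} by dropping the links from feet to hubs. The
relation is then reflexive and transitive. The proof of
Proposition~\ref{prop:hub} applies as before, the formulas of modal depth
less than $1$ being just the box-free ones. A foot is its own only
successor. So if $\Box\psi$ is true at a hub, then $\psi$, and hence
$\Box\psi$, is true at each attached foot. Thus we have an S4-premodel.

In the argument for (1), the parent of a node sent to $x$ must now also
be sent to $x$. So the nodes adjacent to $U$ are all children of nodes of
$U$, and each component of $H'\setminus U$ contains a leaf of $H'$. There
are again at most $k-1$ such nodes, and the rest of the argument is
unchanged.
\end{proof}

We can now say exactly what modal depth of cuts the relational calculi
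for K, T, D, and B need in order to prove these sequents quickly.

\begin{cor}\label{cor:relational}
For each $d\ge1$ there are K-valid sequents $S_n$ of modal depth $d$ and
length $O(n)$ with the following properties.
\begin{enumerate}
\item $S_n$ has a cut-free NK-proof with $O(n)$ lines, each with at most
three leaves.
\item Every proof of $S_n$ in RK, RT, RD, or RB with Cut, in which each
cut formula is a subformula of $S_n$ or has modal depth less than $d$,
has at least $(5/4)^n-1$ lines. If $d=1$, the same holds for R4 and RS4.
\item $S_n$ has a proof with $O(n)$ lines in RK with cuts of modal depth
at most $d$.
\end{enumerate}
\end{cor}

\begin{proof}
Take $k=3$ and $S_n=S^d_{\tau,n}$. Part (1) is Theorem~\ref{thm:short}.
For (2), the permitted formulas are closed under subformulas, so all
formulas of the proof are permitted. Apply Proposition~\ref{prop:local}
and Theorem~\ref{thm:star}.

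For (3) we use the usual formula interpretation. If $H$ has
$\Gamma\Seq\Delta$ at its root, and $H_1,\dots,H_l$ are the hypersequents
rooted at the children of the root, put
\[
I(H)=\lnot\Bigl(\bigwedge\Gamma\land
\bigwedge_{\psi\in\Delta}\lnot\psi\land
\bigwedge_{m\le l}\lnot\Box I(H_m)\Bigr),
\]
reading an empty conjunction as a fixed box-free tautology. In a Kripke
model, $I(H)$ is false at a world iff $H$ has a counter-example that
sends its root to that world.

Consider the first proof of Theorem~\ref{thm:short}. Its lines have
height at most $d$. A formula at distance $m$ from the root of its line
has modal depth at most $d-m$, since this holds of $S_n$ and passes from
the conclusion of each rule of NK to its premises. So $I(H)$ has modal
depth at most $d$ for each line $H$.

We prove ${}\Seq I(H)$ for each line in turn. If $H$ follows from
$G_1,\dots,G_l$, where $0\le l\le2$, by a rule other than EWL, then
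$I(G_1),\dots,I(G_l)\Seq I(H)$ is K-valid. If $H$ follows from $G$ by
EWL, then $\Box I(G)\Seq I(H)$ is K-valid, $\Box I(G)$ is a subformula of
$I(H)$, and ${}\Seq\Box I(G)$ follows from ${}\Seq I(G)$ by EWL and
$\Box$R. Each line has $O(1)$ nodes and formulas. So these valid sequents
are substitution instances of finitely many valid sequents, independent
of $n$, obtained by treating the side and auxiliary formulas of each
inference as variables. By Proposition~\ref{prop:upper} and substitution,
each has a cut-free RK-proof with $O(1)$ lines. At most two cuts, of
modal depth at most $d$, then give ${}\Seq I(H)$. A final cut with
$I(S_n),A_r\Seq{}$, which also has a proof of $O(1)$ lines, yields $S_n$.
\end{proof}

The remaining calculus of \cite{BZ}, RS5, cannot be added to part (2).
Its exchange rule EE allows the components to be permuted freely. For
$d=1$, a line of the proof in part (1) can therefore be written as a
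relational hypersequent with at most four components, and each inference
can be carried out with $O(1)$ exchanges. This gives a cut-free RS5-proof
with $O(n)$ lines.

\section{Conclusion}

Two components suffice to prove every valid sequent of K, T, and D
without cut. Yet no shape class short of the class of all trees suffices
to simulate the cut-free tree calculus by analytic proofs. In particular,
the completeness theorems of Burns and Zach cannot be strengthened to a
polynomial linearization of cut-free tree hypersequent proofs. This
remains so if the relational calculi are given cuts on subformulas, all
cuts of smaller modal depth than the end-sequent, and any local
inferences on these formulas.

For B, K4, and S4 we have proved lower bounds only in terms of the number
of ends or leaves. Symmetry and transitivity allow one shape to stand in
for another, and we leave open which order on trees takes the place of
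the subtree order in Corollary~\ref{cor:order}. We also leave open the
best base of the exponential in terms of the length of the end-sequent.

\end{document}
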